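# The Hausdorff Subgradient Condition and Lipschitz-type Continuity for Equilibrium Problems: a Sharp √n Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare two hypotheses on an equilibrium bifunction, both imposed on the whole space: the Hausdorff condition on subdifferentials used by Thang and Khoa, and Lipschitz-type continuity. The first implies the second. Conversely, every monotone Lipschitz-type bifunction on $\mathbb R^n$ has the same diagonal subdifferential as a bifunction, not necessarily monotone, that satisfies the Hausdorff condition. The constant grows by a factor $O(\sqrt n)$, and this order is optimal. In $\ell^2$ there may be no such replacement, even if only the solution sets on segments are to be preserved. The main step shows that a maximal monotone operator with domain $\mathbb R^n$ and curl at most $K$ lies within $O(\sqrt n)K\|y\|$ of a single convex subdifferential at every point $y$. The factor $\sqrt n$ arises from the largest zero of the $n$th Hermite polynomial.

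*2020 Mathematics Subject Classification:* 47H05, 90C33, 26B25, 35J60.

*Key words and phrases:* Equilibrium problem, Lipschitz-type continuity, monotone operator, curl, hyperbolic polynomial.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. By a *bifunction* we mean a map $f:\mathcal H\times\mathcal H\to\mathbb R$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex and continuous for every $x$. For a nonempty closed convex set $C$, the associated equilibrium problem is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1.1}$$

We write $Sol(C,f)$ for its solution set, $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $A_f(x):=\partial_2f(x,x)$ for the diagonal subdifferential (see [17]). A point $x\in C$ solves (1.1) exactly when $0\in A_f(x)+N_C(x)$, where $N_C$ is the normal cone. We therefore call a bifunction $\tilde f$ a *reformulation* of $f$ if $A_{\tilde f}=A_f$. A reformulation has the same solutions as $f$ on every $C$.

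Extragradient methods for (1.1), such as those in [16, 21], rest on Mastroeni's *Lipschitz-type continuity* [20]:

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z. \tag{1.2}$$

To carry the single projection method of [22] over to equilibrium problems, Thang and Khoa [23] assume instead that

$$\rho\big(\partial_2f(x,y),\partial_2f(y,y)\big)\le L\|x-y\|\quad\forall x,y, \tag{1.3}$$

where $\rho$ is the Hausdorff distance. They require (1.3) for $y\in C$. We impose both conditions on all of $\mathcal H$, so that neither depends on the feasible set.

Condition (1.3) is offered in [23] as an alternative to (1.2), but the two are not compared. One problem can be written with many bifunctions, so the natural question is whether the two conditions cover the same *problems*. In this paper, we show that the answer depends on the dimension.

- In every Hilbert space, (1.3) implies (1.2) (Lemma 4.3).
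- On $\mathbb R^n$, every monotone bifunction satisfying (1.2) has a reformulation satisfying (1.3) with $L=O(\sqrt n\,(c_1+c_2))$. There is a version for hypomonotone bifunctions (Theorem 4.5).
- The order $\sqrt n$ is optimal, even for strongly monotone bifunctions (Theorem 5.4).
- On $\ell^2$ there is a strongly monotone bifunction satisfying (1.2) such that no bifunction satisfying (1.3) has the same solutions on every segment (Theorem 5.5).

Behind these statements is a question about operators: if a monotone operator has small curl, how close is it to the subdifferential of a convex function? Theorem 4.2 and Lemma 5.2 answer it, up to an absolute constant, for maximal monotone operators with domain $\mathbb R^n$.

The familiar decompositions do not give such an estimate. The Poincaré lemma produces a nearby gradient, but its potential need not be convex. Nor can one always subtract a Lipschitz field with the same curl, since already in the plane such a field may not exist [4]. Asplund's decomposition [2], recently used for acceleration by Lee, Ryu and Yun [18], produces a convex potential but comes with no bound on the remainder in terms of the curl.

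Three other works are close to parts of our argument. Hieu [15] observed that a Hausdorff Lipschitz multivalued operator generates a bifunction satisfying (1.2). Gemp and Mahadevan [14] used the curl to bound line integrals of a monotone map around triangles. Zhao, Zhou and Liao [24] proved uniqueness of maps with prescribed boundary values, curl and Jacobian determinant, using that the determinant equation is elliptic where the symmetric part of the Jacobian is definite. We need existence, and we obtain it by applying the backward heat flow to the determinant.

The tools are classical. Hyperbolic polynomials [13] serve as elliptic operators, as in [7]. We use Perron's method [9] with a vanishing discount [11], and Minty's parametrization of a monotone graph [1]. Reading a spectral bound from an averaged characteristic polynomial is in the spirit of Marcus, Spielman and Srivastava [19].

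Section 2 collects the definitions and known facts that we need. Section 3 makes a periodic vector field monotone without changing its curl. Section 4 derives the approximation and reformulation theorems, and Section 5 contains the examples.

## 2. Preliminaries

For a real square matrix $X$, put $\operatorname{sym}X=\frac12(X+X^T)$ and $\operatorname{skew}X=\frac12(X-X^T)$. Matrices carry the operator norm, and $\succeq$ is the semidefinite order.

**Definition 2.1.** Let $\sigma\ge0$. A bifunction $f$ is *$\sigma$-hypomonotone* if
$$f(x,y)+f(y,x)\le\sigma\|x-y\|^2\quad\forall x,y.$$
It is *monotone* if this inequality holds with $\sigma=0$, and *strongly monotone* if it holds with a negative constant in place of $\sigma$.

A maximal monotone operator with domain $\mathbb R^n$ is locally bounded, has closed graph and compact convex values, and is single-valued almost everywhere [1]. In particular it defines a distribution.

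**Definition 2.2.** If $A$ is such an operator, or a smooth vector field, its *curl bound* is
$$\kappa(A):=\operatorname*{ess\,sup}\|\operatorname{skew}DA\|.$$
We put $\kappa(A)=\infty$ if the distribution $\operatorname{skew}DA$ is not a bounded function.

Thus $\kappa(A)\le K$ if and only if every mollification of $A$ has curl bound at most $K$.

**Lemma 2.3.** *Let $A,A'$ be maximal monotone with domain $\mathbb R^n$. If $\|A(y)-A'(y)\|\le L\|y\|$ almost everywhere, then $\rho(A(y),A'(y))\le L\|y\|$ everywhere.*

*Proof.* Let $E$ be a set of full measure on which both operators are single-valued and the inequality holds. For each unit vector $e$,
$$\max_{w\in A(y)}\langle w,e\rangle=\limsup_{E\ni z\to y}\langle A(z),e\rangle .$$
Here "$\ge$" follows from local boundedness and the closed graph. For "$\le$", apply monotonicity at points $z=y+te'\in E$ with $t\downarrow0$ and $e'\to e$. The same formula holds for $A'$, so the two support functions differ by at most $L\|y\|$ on unit vectors. □

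**Lemma 2.4.** (de Bruijn [6]) *If a nonconstant real polynomial $q$ has all its zeros in the strip $|\operatorname{Im}z|\le\Delta$, then $e^{-\Delta^2\partial_z^2/2}q$ has only real zeros.*

*Proof.* We recall the argument. Let $0<a\le\Delta$. For $w=u+iv$ and real $b$,
$$|(w+ia)^2+b^2|^2-|(w-ia)^2+b^2|^2=8av(u^2+v^2+a^2-b^2).$$
Factoring $q$ over the reals gives $|q(z+ia)|>|q(z-ia)|$ when $\operatorname{Im}z>\sqrt{\Delta^2-a^2}$. Hence $\cos(a\partial_z)q=\frac12(q(z+ia)+q(z-ia))$ has its zeros in $|\operatorname{Im}z|\le\sqrt{\Delta^2-a^2}$. Apply this $k$ times with $a=\Delta/\sqrt k$, and let $k\to\infty$. □

**Lemma 2.5.** (Gårding [13]; see also [3]) *Let $h$ be a real homogeneous polynomial of positive degree on a finite-dimensional space, and let $h(e)>0$. Suppose that $z\mapsto h(v+ze)$ has only real zeros for every $v$, and let $-\lambda(v)$ be the largest. Then $\lambda$ is concave and positively homogeneous. In particular, $\lambda(v+v')\ge\lambda(v)+\lambda(v')$.*

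**Lemma 2.6.** (see [10]) *Let $\Theta,\Theta_j:\mathbb R^n\to\mathbb R^n$ be Lipschitz.*

*(i) If $\Theta(y)-ty$ is periodic with respect to a lattice, then the mean of $\det D\Theta$ over a period cell is $t^n$.*

*(ii) If $\Theta_j\to\Theta$ locally uniformly with bounded Lipschitz constants, then $\det D\Theta_j\to\det D\Theta$ in the weak-star topology of $L^\infty$.*

Finally, let $He_n(z):=e^{-\partial_z^2/2}z^n$ be the Hermite polynomial. It is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{n-1}$. So its zeros are real, and the largest one, $\zeta_n$, satisfies $\zeta_n<2\sqrt n$.

## 3. Monotone Correction of a Periodic Vector Field

### 3.1. Assumption

From now on, *periodic* means $8\mathbb Z^n$-periodic unless another lattice is named. In this section $V:\mathbb R^n\to\mathbb R^n$ satisfies the following conditions.

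$V_1$. $V$ is smooth and periodic.

$V_2$. $\kappa(V)\le1$.

We put $N:=DV$. We seek a periodic function $p$ such that $\Lambda x+V(x)+\nabla p(x)$ is monotone, where $\Lambda$ depends only on $n$.

### 3.2. Construction

For a real $n\times n$ matrix $X$ with $\|\operatorname{skew}X\|\le1$, consider the monic polynomial
$$P_X(z):=e^{-\partial_z^2/2}\det(X+zI).$$

**Lemma 3.1.** *All zeros of $P_X$ are real. If $-F(X)$ denotes the largest, then:*

*(i) $F$ is continuous, and $F(X+tI)=F(X)+t$ for real $t$;*

*(ii) $F$ is concave in $\operatorname{sym}X$ when $\operatorname{skew}X$ is fixed;*

*(iii) $F(X+Y)\ge F(X)$ for symmetric $Y\succeq0$;*

*(iv) $F(X)\le\lambda_{\min}(\operatorname{sym}X)$.*

*Proof.* Fix $\Omega=\operatorname{skew}X$. For symmetric $S$ and real $t$, set
$$h(S,t):=e^{-t^2\partial_z^2/2}\det(S+t\Omega+zI)\big|_{z=0}.$$
This is a homogeneous polynomial of degree $n$ in $(S,t)$, and $h(I,0)=1$. The eigenvalues of $S+t\Omega$ have imaginary parts of modulus at most $|t|$. By Lemma 2.4, $z\mapsto h(S+zI,t)$ has only real zeros. The case $t=1$ gives the first assertion, and (i) follows.

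Let $\lambda(S,t)$ be the function of Lemma 2.5 for $e=(I,0)$. Then $\lambda(S,0)=\lambda_{\min}(S)$. Since the determinant is invariant under transposition,
$$\lambda(S,1)=\lambda(S,-1)=F(S+\Omega).$$
Concavity of $\lambda$ gives (ii). The inequalities
$$\lambda(S+Y,1)\ge\lambda(S,1)+\lambda(Y,0),\qquad \lambda(S,1)+\lambda(S,-1)\le2\lambda(S,0)$$
give (iii) and (iv). □

Fix $\epsilon\in(0,1)$. Let $\mathcal S$ be the set of smooth periodic functions $p$ satisfying

$$F\big(N(x)+D^2p(x)\big)\ge\epsilon p(x) \tag{3.1}$$

for all $x$. Let $F_-$ and $F_+$ be the minimum and maximum of $F(N(x))$. The constant $F_-/\epsilon$ belongs to $\mathcal S$. Evaluating (3.1) at a maximum point of $p$ shows that $p\le F_+/\epsilon$ for all $p\in\mathcal S$. We may therefore define
$$\bar p:=\sup_{p\in\mathcal S}p,\qquad \alpha:=\epsilon\inf\bar p,\qquad\beta:=\epsilon\sup\bar p .$$

### 3.3. Analysis of the construction

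**Lemma 3.2.** *There are constants $\tau\ge1$ and $C_1$, independent of $\epsilon$, such that:*

*(i) $\bar p$ is the uniform limit of functions $p_j\in\mathcal S$ with $D^2p_j+\tau I\succeq I$;*

*(ii) $\beta-\alpha\le C_1\epsilon$;*

*(iii) if a quadratic polynomial $q$ satisfies $q(x)=\bar p(x)$ and $q\le\bar p$ near $x$, then $F(N(x)+D^2q)\le\beta$.*

*Proof.* For $\eta\in(0,1)$, choose a smooth even convex function $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(t)=|t|-\eta$ for $|t|\ge2\eta$. Put
$$M_\eta(a,b):=\tfrac12\big(a+b+\vartheta(a-b)\big).$$
Then $\max\{a,b\}-\eta/2\le M_\eta(a,b)\le\max\{a,b\}$, with equality on the left when $|a-b|\ge2\eta$. For smooth $p,q$ and $\theta=\frac12(1+\vartheta'(p-q))\in[0,1]$, we have
$$M_\eta(p,q)\le\theta p+(1-\theta)q,\qquad D^2M_\eta(p,q)\succeq\theta D^2p+(1-\theta)D^2q .$$
By Lemma 3.1 (ii) and (iii), $M_\eta(p,q)$ satisfies (3.1) wherever both $p$ and $q$ do.

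Let $\mathcal S_0:=\{p\in\mathcal S:\epsilon p\ge F_--1\}$. If $p\in\mathcal S$, then $M_\eta(p,F_-/\epsilon)\in\mathcal S_0$. Hence $\bar p=\sup_{p\in\mathcal S_0}p$. By Lemma 3.1 (iv), every $p\in\mathcal S_0$ satisfies $D^2p+\tau I\succeq I$ with
$$\tau:=|F_-|+2+\max\|N\|.$$
Along each line in the $i$th coordinate direction, $\partial_ip$ is periodic, has a zero, and has derivative at least $-\tau$. So $|\partial_ip|\le8\tau$. Thus $\mathcal S_0$ is equi-Lipschitz, with a constant independent of $\epsilon$. This proves (ii).

By equicontinuity, $\bar p$ is a uniform limit of maxima of finitely many members of $\mathcal S_0$. Repeated use of $M_\eta$ gives $p_j\in\mathcal S$ with $p_j\to\bar p$ uniformly. Since $\epsilon\bar p\ge F_-$, we have $p_j\in\mathcal S_0$ for large $j$. This proves (i).

Suppose that (iii) fails. For small $r\in(0,1)$, the function
$$\tilde q(y):=q(y)+r\big(r^2/2-\|y-x\|^2\big)$$
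satisfies (3.1) on the ball $\|y-x\|\le r$. It is at most $\bar p-r^3/2$ on the boundary of that ball, and $\tilde q(x)=\bar p(x)+r^3/2$. For large $j$ and small $\eta$, the function $M_\eta(p_j,\tilde q)$ equals $p_j-\eta/2$ near the boundary and exceeds $\bar p$ at $x$. Extend it periodically, using $p_j-\eta/2$ outside the translates of the ball. The result lies in $\mathcal S$, contrary to the definition of $\bar p$. □

The next lemma is the key estimate. If $\bar p$ were smooth, all the polynomials $P_{N+D^2\bar p}$ would have nearly the same largest zero, and their mean would be $He_n$. As $\bar p$ need not be smooth, we average over Minty's parametrization.

**Lemma 3.3.** *We have $\alpha\ge-\zeta_n-n(\beta-\alpha)$.*

*Proof.* The function $\Psi:=\bar p+\frac\tau2\|\cdot\|^2$ is $1$-strongly convex. Let $\Psi^*$ be its convex conjugate. Then $J:=\nabla\Psi^*$ is $1$-Lipschitz, and $J(y+\tau k)=J(y)+k$ for $k\in8\mathbb Z^n$. For real $z$, put
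$$\Theta_z(y):=y+V(J(y))+(z-\tau)J(y).$$
At each point $y$ where $J$ is differentiable, define the polynomial

$$Q_y(z):=e^{-\partial_z^2/2}\det D\Theta_z(y)=e^{-\partial_z^2/2}\det\Big(I+\big(N(J(y))+(z-\tau)I\big)DJ(y)\Big). \tag{3.2}$$

The map $\Theta_z(y)-(z/\tau)y$ is $8\tau\mathbb Z^n$-periodic. By Lemma 2.6 (i),

$$\text{the mean of } Q_y(z) \text{ over a period cell is } \tau^{-n}He_n(z). \tag{3.3}$$

*Step 1. For almost every $y$, $Q_y^{(k)}(-\alpha)\ge0$ for all $k\ge0$.*

Define $J_j$ and $Q^j_y$ in the same way, starting from $p_j$. Then $DJ_j=(D^2p_j(J_j)+\tau I)^{-1}$, so
$$Q_y^j=\det DJ_j(y)\cdot P_X,\qquad X=(N+D^2p_j)(J_j(y)).$$
By (3.1), all zeros of $Q_y^j$ are at most $-\epsilon\min p_j$, which tends to $-\alpha$. For fixed $z>-\alpha$ and large $j$, it follows that $(Q^j_y)^{(k)}(z)\ge0$ for all $y$ and $k$.

Strong convexity gives $\|J_j-J\|^2\le2\sup|p_j-\bar p|$, and each $J_j$ is $1$-Lipschitz. Lemma 2.6 (ii), applied for $n+1$ values of $z$, shows that the coefficients of $Q^j_y$ converge weak-star to those of $Q_y$. The inequalities pass to the limit. Now let $z\downarrow-\alpha$ along a sequence.

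*Step 2. If $J$ is differentiable at $y$ and $Q_y\not\equiv0$, then all zeros of $Q_y$ are real, and one of them is at least $-\beta$.*

Let $x=J(y)$. The matrix $DJ(y)$ is symmetric and positive semidefinite. For $\delta>0$, put $R_\delta:=DJ(y)+\delta I$. For small $v$,
$$\Psi^*(y+v)\le\Psi^*(y)+\langle x,v\rangle+\tfrac12\langle R_\delta v,v\rangle .$$
Insert $v=R_\delta^{-1}w$ in $\Psi(x+w)\ge\langle x+w,y+v\rangle-\Psi^*(y+v)$. For small $w$, this gives
$$\Psi(x+w)\ge\Psi(x)+\langle y,w\rangle+\tfrac12\langle R_\delta^{-1}w,w\rangle .$$
Set $X_\delta:=N(x)+R_\delta^{-1}-\tau I$. Lemmas 3.1 and 3.2 (iii) yield
$$F_--\tau\le F(X_\delta)\le\beta .$$
Thus $\det R_\delta\cdot P_{X_\delta}$ has only real zeros, one of which lies in $[-\beta,\tau-F_-]$. By (3.2), these polynomials converge to $Q_y$ as $\delta\downarrow0$. Hurwitz's theorem and compactness of the interval prove the claim.

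*Step 3. For almost every $y$,*

$$Q_y(-\alpha)\le(\beta-\alpha)\,Q_y'(-\alpha). \tag{3.4}$$

If $Q_y(-\alpha)=0$, this follows from Step 1. Otherwise Step 1 and Taylor's formula show that $Q_y>0$ on $[-\alpha,\infty)$. By Step 2, its zeros $z_i$ are then real and less than $-\alpha$, and one of them is at least $-\beta$. Hence
$$\frac{Q_y'(-\alpha)}{Q_y(-\alpha)}=\sum_i\frac1{-\alpha-z_i}\ge\frac1{\beta-\alpha},$$
which proves (3.4).

Averaging (3.4) and using (3.3), we obtain $He_n(-\alpha)\le(\beta-\alpha)He_n'(-\alpha)$. If $-\alpha\le\zeta_n$, the lemma holds. If $-\alpha>\zeta_n$, then $He_n(-\alpha)>0$ and
$$1\le(\beta-\alpha)\frac{He_n'(-\alpha)}{He_n(-\alpha)}\le\frac{n(\beta-\alpha)}{-\alpha-\zeta_n},$$
so it holds in this case too. □

**Theorem 3.4.** *Let $V$ satisfy $V_1$ and $V_2$. For every $\Lambda>\zeta_n$, and in particular for $\Lambda=2\sqrt n$, there is a smooth periodic function $p$ such that*
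$$x\mapsto\Lambda x+V(x)+\nabla p(x)$$
*is monotone.*

*Proof.* By Lemmas 3.2 (ii) and 3.3, $\alpha>-\Lambda$ when $\epsilon$ is small. For such $\epsilon$ and large $j$, Lemma 3.1 (iv) and (3.1) give
$$\lambda_{\min}(\operatorname{sym}N+D^2p_j)\ge\epsilon p_j\ge-\Lambda$$
everywhere. Take $p=p_j$. □

## 4. Reformulation of Lipschitz-type Equilibrium Problems

### 4.1. Approximation by convex subdifferentials

We first localize Theorem 3.4. A period cell has diameter of order $\sqrt n$, so using one copy of the field per cell would lose further powers of $n$. We use a saturated packing of copies instead.

**Lemma 4.1.** *Let $B$ be a smooth vector field on $\mathbb R^n$ with $\kappa(B)\le1$ and $\|B(y)\|\le\|y\|$. Put $M:=380\sqrt n$. For every $r>0$ there is a smooth function $u$ on the ball $\|y\|\le2r$ such that $B+\nabla u$ is monotone there and $|u|\le Mr^2$.*

*Proof.* Replacing $B$ by $B(r\,\cdot)/r$, we may assume that $r=1$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|y\|\le2$, is supported in $\|y\|<4$, and satisfies $\|\nabla\chi\|\le1$. Since $\|\operatorname{skew}(ab^T)\|\le\frac12\|a\|\|b\|$, we have $\|\chi B\|\le4$ and $\kappa(\chi B)\le3$.

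Let $Z$ be maximal among the periodic sets whose points have mutual distances at least $8$. Every point of $\mathbb R^n$ is at distance less than $8$ from $Z$, since otherwise its coset could be added. The terms of
$$V(x):=\sum_{z\in Z}(\chi B)(x-z)$$
have disjoint supports, so $\|V\|\le4$ and $\kappa(V)\le3$. Theorem 3.4, applied to $V/3$, gives a smooth periodic $p$ such that $\Lambda x+V+\nabla p$ is monotone with $\Lambda=6\sqrt n$.

Let $x_0$ be a maximum point of $p$, and normalize $p(x_0)=0$. Since $\nabla p(x_0)=0$, monotonicity gives
$$\langle\nabla p(x),x-x_0\rangle\ge-\Lambda\|x-x_0\|^2-8\|x-x_0\|.$$
Integrating along rays, we get $-50\Lambda-80\le p\le0$ on the ball of radius $10$ about $x_0$. Choose $z\in Z$ with $\|z-x_0\|<8$. Then $u(y):=p(z+y)+\frac\Lambda2\|y\|^2$ has the required properties. □

**Theorem 4.2.** *There is an absolute constant $C_*\ge1$ with the following property. If $A$ is maximal monotone with domain $\mathbb R^n$ and $\kappa(A)\le K$, then there is a convex function $g:\mathbb R^n\to\mathbb R$ such that*

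$$\rho\big(\partial g(y),A(y)\big)\le C_*\sqrt n\,K\,\|y\|\quad\forall y\in\mathbb R^n. \tag{4.1}$$

*Proof. Case 1: $A$ is smooth.* Put $\varphi(y):=\int_0^1\langle A(ty),y\rangle\,dt$ and $B:=\nabla\varphi-A$. Differentiation gives
$$B(y)=-2\int_0^1t\,\big(\operatorname{skew}DA(ty)\big)y\,dt .$$
Hence $\|B(y)\|\le K\|y\|$. Also $\kappa(B)=\kappa(A)$. If $K=0$ or $n=1$, then $B=0$ and we take $g=\varphi$. So we may assume that $K=1$ and $n\ge2$.

Call a continuous function $u$ *$B$-convex* if
$$t\mapsto u(y+te)+\int_0^t\langle B(y+se),e\rangle\,ds$$
is convex along every segment in its domain. This property is local. It is preserved by taking the maximum of two such functions, and by adding a convex function. A smooth $u$ on a ball is $B$-convex if $B+\nabla u$ is monotone.

For $j\in\mathbb Z$, let $r_j=2^j$ and let $u_j$ be given by Lemma 4.1 with $r=r_j$. The function
$$w_j(y):=u_j(y)+6M\big(2r_j\|y\|-r_j^2\big)$$
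is $B$-convex on $\|y\|\le r_{j+1}$. On the sphere $\|y\|=r_j$ we have
$$w_j\ge5Mr_j^2,\qquad w_{j+1}\le4Mr_j^2,\qquad w_{j-1}\le\tfrac{19}4Mr_j^2 .$$
Define $u(0):=0$ and $u:=\max\{w_j,w_{j+1}\}$ for $r_j\le\|y\|\le r_{j+1}$. Near the sphere of radius $r_j$ we have $u=w_j$. Thus $u$ is well defined and is $B$-convex away from the origin. Moreover,
$$0\le u(y)\le10M\|y\|^2 .$$
In particular $u$ is continuous. Lines through the origin are limits of lines that avoid it, so $u$ is $B$-convex on $\mathbb R^n$.

Set $g:=\varphi+u$. Along any line, $g$ is, up to a constant, the sum of $u+\int B$ and $\int A$. Both are convex, so $g$ is convex. Let $y\ne0$ be a point where $g$ is differentiable, let $e$ be a unit vector, and let $t=\|y\|$. By $B$-convexity,
$$\langle\nabla u(y)+B(y),e\rangle\le\frac1t\Big(u(y+te)-u(y)+\int_0^t\langle B(y+se),e\rangle\,ds\Big)\le(40M+2)\|y\| .$$
Since $\nabla g-A=\nabla u+B$, Lemma 2.3 gives (4.1) with $C_*=16000$.

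*Case 2: general $A$.* Take mollifications $A_j\to A$ almost everywhere. They are smooth, monotone and locally uniformly bounded, and $\kappa(A_j)\le K$. The functions $g_j$ from Case 1 vanish at $0$ and are locally equi-Lipschitz. A subsequence converges locally uniformly to a convex function $g$, and by convexity the gradients converge almost everywhere. Hence $\|\nabla g(y)-A(y)\|\le C_*\sqrt nK\|y\|$ almost everywhere. Lemma 2.3 completes the proof. □

### 4.2. Comparison of the two conditions

**Lemma 4.3.** *In any Hilbert space, a bifunction satisfying (1.3) is $L$-hypomonotone and satisfies (1.2) with $c_1=L/2$ and $c_2=3L/2$.*

*Proof.* Let $y_t=y+t(z-y)$. Applying (1.3) twice gives
$$\rho\big(\partial_2f(x,y_t),\partial_2f(y,y_t)\big)\le L(\|x-y_t\|+\|y-y_t\|).$$
For almost every $t$, the derivative of $f(x,y_t)$ equals $\langle v,z-y\rangle$ for every $v\in\partial_2f(x,y_t)$. The same is true with $y$ in place of $x$. Integrating, we obtain
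$$|f(x,z)-f(x,y)-f(y,z)|\le L\|z-y\|\int_0^1(\|x-y_t\|+\|y-y_t\|)\,dt .$$
The integral is at most $\|x-y\|+\|z-y\|$, which gives (1.2). For $z=x$ it equals $\|x-y\|$, which gives hypomonotonicity. □

The next auxiliary lemma uses the bisection argument of the sewing lemma [12].

**Lemma 4.4.** *Let $f$ be a monotone bifunction on $\mathbb R^n$ satisfying (1.2), and let $c=c_1+c_2$. Then $A_f$ is maximal monotone with domain $\mathbb R^n$, and $\kappa(A_f)\le3c$.*

*Proof.* The values of $A_f$ are nonempty, and every selection $a$ of $A_f$ satisfies

$$\langle a(x),y-x\rangle\le f(x,y)\le-f(y,x)\le\langle a(y),y-x\rangle . \tag{4.2}$$

So $A_f$ is monotone. Fix a selection and put

$$\phi(x,y):=\int_0^1\langle a(x+t(y-x)),y-x\rangle\,dt . \tag{4.3}$$

The integrand is nondecreasing, and $\phi(y,x)=-\phi(x,y)$.

Bisect $[x,y]$ repeatedly, applying (1.2) at each bisection. Passing from $2^k$ to $2^{k+1}$ pieces adds an error $c\,2^{-k-2}\|x-y\|^2$. By (4.2), the sums of $f$ over the pieces converge to $\phi(x,y)$. This gives the upper bound in

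$$\phi(x,y)-\tfrac32c\|x-y\|^2\le f(x,y)\le\phi(x,y)+\tfrac12c\|x-y\|^2 . \tag{4.4}$$

The lower bound follows from the upper one and $0\le f(x,y)+f(y,x)+c\|x-y\|^2$.

If $(x,w)$ is monotonically related to the graph of $A_f$, then $\phi(x,y)\ge\langle w,y-x\rangle$ for all $y$. By (4.4) and convexity of $f(x,\cdot)$, we get $w\in A_f(x)$. So $A_f$ is maximal.

For a square of side $r$ with consecutive vertices $x_1,\dots,x_4$ and $x_5=x_1$, we have
$$0\le f(x_1,x_3)+f(x_3,x_1)+2cr^2\le\sum_{i=1}^4f(x_i,x_{i+1})+4cr^2\le\sum_{i=1}^4\phi(x_i,x_{i+1})+6cr^2 .$$
Using both orientations, the circulation of $a$ around the square has modulus at most $6cr^2$. Averaging over translates gives the same bound for every mollification $\tilde a$ of $a$. Letting $r\to0$ yields $\|D\tilde a-D\tilde a^T\|\le6c$. □

**Theorem 4.5.** *Let $f$ be a $\sigma$-hypomonotone bifunction on $\mathbb R^n$ satisfying (1.2). Then $f$ has a reformulation satisfying (1.3) with*
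$$L=4C_*\sqrt n\,(c_1+c_2+\sigma).$$
*Consequently, on $\mathbb R^n$, the bifunctions satisfying (1.3) and the hypomonotone bifunctions satisfying (1.2) have exactly the same diagonal subdifferentials.*

*Proof.* The bifunction $f(x,y)+\sigma\langle x,y-x\rangle$ is monotone and satisfies (1.2) with constants $c_i+\sigma/2$. Its diagonal subdifferential is $A:=A_f+\sigma I$. For each $x$, apply Lemma 4.4 and Theorem 4.2 with the origin moved to $x$. This gives a convex function $g_x$ such that
$$\rho(\partial g_x(y),A(y))\le3C_*\sqrt n\,(c_1+c_2+\sigma)\|y-x\|\quad\forall y.$$
In particular $\partial g_x(x)=A(x)$. Put
$$\tilde f(x,y):=g_x(y)-g_x(x)-\sigma\langle x,y-x\rangle .$$
Then $\partial_2\tilde f(x,y)=\partial g_x(y)-\sigma x$. Hence $A_{\tilde f}=A_f$, and (1.3) holds with the stated $L$. The last assertion now follows from Lemma 4.3. □

**Remark 4.6.** (a) Passing to a reformulation is necessary, even on $\mathbb R$. Let
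$$f(x,y):=\max\big\{|y|,\tfrac14\min\{x^2,1\}\big\}-|x|.$$
Then $0\le f(x,y)-(|y|-|x|)\le|x-y|^2$, so $f$ is hypomonotone and satisfies (1.2). But $\partial_2f(x,0)=\{0\}$ for $x\ne0$, while $\partial_2f(0,0)=[-1,1]$. So (1.3) fails.

(b) Theorem 4.5 is an existence result. We do not claim that $\tilde f$ is monotone, pseudomonotone or continuous in its first variable.

## 5. Examples in Finite and Infinite Dimensions

We now show that the factor $\sqrt n$ is necessary. The first step tests separate convexity against a martingale, in the tradition of the laminate counterexamples of [8].

Fix an integer $m\ge100$. For $1\le j\le m$ and $(s,x)\in\mathbb R\times\mathbb R^m$, put
$$\ell_j:=2^{-j},\qquad d_j:=\ell_j/\sqrt m,\qquad\gamma_j:=\cos(\pi x_j/d_j),$$
and define
$$\Phi_0(s,x):=-\frac1\pi\sum_{j=1}^m d_j\ell_j\cos(\pi s/\ell_j)\,\gamma_j\prod_{i<j}\gamma_i^2 .$$
This function attains its minimum at the origin. Since $\sum_{j>k}d_j\le d_k$, we have
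$$|\partial_{x_k}\partial_s\Phi_0|^2\le9\pi^2(1-\gamma_k^2)\prod_{i<k}\gamma_i^2 .$$
The right-hand sides telescope when summed over $k$. Together with $\sum_j d_j\le m^{-1/2}$, this gives

$$|\partial_s\Phi_0|\le\tfrac1{10},\qquad\|\nabla_x\partial_s\Phi_0\|\le3\pi<10 . \tag{5.1}$$

**Lemma 5.1.** *There are $R_m>0$ and a finitely valued random vector $Y$ in the open ball of radius $R_m$ about $0\in\mathbb R^{1+m}$, with $\mathbb E\|Y\|^2\le2$, having the following property. If $\psi$ is a function on that ball such that $\psi$ is convex in $x$ and $\psi-\Phi_0$ is convex in $s$, then*
$$\mathbb E\psi(Y)-\psi(0)\ge\frac3{2\pi}\sqrt m .$$

*Proof.* Start from $s=0$ and $x=0$, with markers $\xi_j=0$ and counters $\nu_j=0$. Perform the following round $4^m$ times, using independent fair signs.

1. Replace $s$ by $s\pm\ell_m$.
2. For each $j$ with $|s-\xi_j|=\ell_j$, replace $x_j$ by $x_j\pm d_j$, set $\xi_j:=s$, and increase $\nu_j$ by one.

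Let $Y$ be the final value of $(s,x)$. Choose $R_m$ so that the ball contains every point that can be visited.

After each round $|s-\xi_j|<\ell_j$, and $\xi_j/\ell_j$ and $x_j/d_j$ are integers of the same parity. The quantity $(s-\xi_j)^2+\ell_j^2\nu_j$ gains $4^{-m}$ in expectation in move 1 and is unchanged in move 2. At the end, therefore,
$$\ell_j^2\,\mathbb E\nu_j=1-\mathbb E(s-\xi_j)^2\in[3/4,1].$$
In particular, $\mathbb E\|Y\|^2=1+\sum_jd_j^2\,\mathbb E\nu_j\le2$.

Move 1 does not decrease the expectation of $\psi-\Phi_0$, and a jump of $x_j$ does not decrease the expectation of $\psi$. All $\gamma_i^2$ equal $1$ at the visited points. A jump of $x_j$ changes $\cos(\pi s/\ell_j)\gamma_j$ from $-1$ to $1$, and so lowers $\Phi_0$ by exactly $2d_j\ell_j/\pi$. Summing over all moves,
$$\mathbb E(\psi-\Phi_0)(Y)-(\psi-\Phi_0)(0)\ge\frac2\pi\sum_{j=1}^md_j\ell_j\,\mathbb E\nu_j\ge\frac3{2\pi}\sqrt m .$$
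Since $\Phi_0(Y)\ge\Phi_0(0)$, the lemma follows. □

One extra coordinate lets a single monotone operator enforce both convexity requirements. The idea of separating martingale steps by a small displacement in a new direction is suggested by [5].

**Lemma 5.2.** *For each $m\ge100$ there is a smooth monotone map $A_m:\mathbb R^{m+2}\to\mathbb R^{m+2}$ such that $A_m(0)=0$, $A_m-I$ is bounded, $\kappa(A_m)\le5$, and no convex function $g$ on the ball $\|y\|<R_m$ satisfies*

$$\|\nabla g(y)-A_m(y)\|\le\tfrac14\sqrt m\,\|y\|\quad\text{almost everywhere.} \tag{5.2}$$

*In particular, the order $\sqrt n$ in Theorem 4.2 is optimal.*

*Proof.* The function $\Phi_0$ and its derivatives are bounded. Multiplying it by a slowly varying cutoff and using (5.1), we get a smooth compactly supported $\Phi(s,x)$ that equals $\Phi_0$ on the ball of radius $R_m$ and satisfies $\|\nabla_x\partial_s\Phi\|\le10$.

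Write $y=(s,x,w)\in\mathbb R\times\mathbb R^m\times\mathbb R$, and put
$$B(y):=(\partial_s\Phi(s,x),0,0),\qquad G_+:=-\Phi+\Gamma\sqrt{1+\|x\|^2},\qquad G_-:=\Gamma\sqrt{1+s^2}.$$
Then $\kappa(B)\le5$. We claim that, for large $\Gamma$,

$$I+\operatorname{sym}DB+D^2G_\pm\succeq0\quad\text{everywhere.} \tag{5.3}$$

This is clear when $(s,x)$ lies outside the support of $\Phi$. On the support, evaluate the quadratic forms at a vector $(s',x',w')$. The $ss$ entry of $\operatorname{sym}DB-D^2\Phi$ vanishes, and so does the $xx$ block of $\operatorname{sym}DB$. So for some constant $c$, the forms of these two matrices are bounded below by
$$-c\big(|s'|\|x'\|+\|x'\|^2\big)\quad\text{and}\quad-c\big(|s'|\|x'\|+|s'|^2\big),$$
respectively. The functions $\sqrt{1+\|x\|^2}$ and $\sqrt{1+s^2}$ are strongly convex in their own variables on bounded sets. Young's inequality now gives (5.3). Fix such a $\Gamma$.

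For $t>0$, define
$$G^t:=\log\big(e^{G_++tw}+e^{G_--tw}\big),\qquad A^t(y):=y+B(y)+\nabla G^t(y).$$
At each point, $D^2G^t$ dominates a convex combination of $D^2G_+$ and $D^2G_-$. So $A^t$ is monotone by (5.3). Also $A^t-I$ is bounded and $\kappa(A^t)\le5$.

Put $L=\sqrt m/4$. Suppose that for every $t$ there is a convex $g^t$ on $U:=\{\|y\|<R_m\}$ with $\|\nabla g^t-A^t\|\le L\|y\|$ almost everywhere. Normalize $g^t$ so that $\psi^t:=g^t-G^t$ vanishes at $0$. By (5.1),
$$\|\nabla\psi^t(y)\|\le(L+1)\|y\|+\tfrac1{10}$$
almost everywhere in $U$. Along a sequence $t\to\infty$, the functions $\psi^t$ therefore converge uniformly to a Lipschitz function $\psi$ with
$$|\psi(y)|\le\tfrac12(L+1)\|y\|^2+\tfrac1{10}\|y\|.$$

On $U\cap\{\pm w>0\}$ we have $G^t\mp tw\to G_\pm$. Hence $\psi+G_\pm=\lim(g^t\mp tw)$ is convex there. By continuity, both $\psi+G_+$ and $\psi+G_-$ are convex on $U\cap\{w=0\}$. On this slice, $\psi-\Phi_0$ is therefore convex in $s$, and $\psi$ is convex in $x$. Lemma 5.1 gives
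$$\frac3{2\pi}\sqrt m\le L+1+\frac{\sqrt2}{10}<\frac{\sqrt m}4+2,$$
which is false for $m\ge100$. So there is a $t$ for which no such $g^t$ exists. Take $A_m:=A^t-A^t(0)$. □

**Lemma 5.3.** *Let $A:\mathcal H\to\mathcal H$ be continuous and monotone, and define $\phi$ by (4.3) with $a=A$. Suppose that*

$$|\phi(x,z)-\phi(x,y)-\phi(y,z)|\le5\|x-y\|\|y-z\|\quad\forall x,y,z. \tag{5.4}$$

*Then there is a strongly monotone bifunction $f$ with $A_f=A+6I$ that satisfies (1.2) with $c_1=c_2=6$.*

*Proof.* Set
$$f_0(x,z):=\sup_{y\in\mathcal H}\big\{\phi(x,y)+\langle A(y)+5(y-x),z-y\rangle\big\}.$$
Write $u=y-x$ and $v=z-y$. Monotonicity gives $\langle A(y),v\rangle\le\phi(y,z)$. Also $\|u\|\|v\|+\langle u,v\rangle\le\frac12\|u+v\|^2$. These facts and (5.4) give the upper bound in
$$\phi(x,z)\le f_0(x,z)\le\phi(x,z)+\tfrac52\|z-x\|^2,$$
and the choice $y=z$ gives the lower one. Thus $f_0(x,\cdot)$ is finite, convex and lower semicontinuous, and hence continuous. The same bounds show that $f_0(x,x)=0$ and $A_{f_0}=A$.

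Put $f(x,y):=f_0(x,y)+6\langle x,y-x\rangle$. Then $A_f=A+6I$ and $f(x,y)+f(y,x)\le-\|x-y\|^2$. Finally,
$$f(x,z)-f(x,y)-f(y,z)\le5\|u\|\|v\|+\tfrac52\|u+v\|^2-6\langle u,v\rangle\le6\|u\|^2+6\|v\|^2 .$$
□

**Theorem 5.4.** *For every $n\ge102$ there is a strongly monotone bifunction $f$ on $\mathbb R^n$, satisfying (1.2) with $c_1=c_2=6$, such that a reformulation of $f$ can satisfy (1.3) only if*
$$L>\tfrac14\sqrt{n-2}-6 .$$

*Proof.* Let $m=n-2$. By Stokes' theorem, the circulation of $A_m$ around a triangle has modulus at most $2\kappa(A_m)$ times its area. So $A_m$ satisfies (5.4). Let $f$ be given by Lemma 5.3. If a reformulation $\tilde f$ satisfies (1.3), then the convex function $g=\tilde f(0,\cdot)$ satisfies $\|\nabla g(y)-A_m(y)\|\le(L+6)\|y\|$ almost everywhere. By Lemma 5.2, $L+6>\sqrt m/4$. □

In infinite dimensions we can rule out more than reformulations.

**Theorem 5.5.** *There is a strongly monotone bifunction $f$ on $\ell^2$, satisfying (1.2) with $c_1=c_2=6$, with the following property. If a bifunction $\tilde f$ has $Sol(C,\tilde f)=Sol(C,f)$ for every closed segment $C$, then $\tilde f$ does not satisfy (1.3) for any $L$.*

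*Proof. Step 1: construction.* For $m\ge100$, choose $\Gamma_m\ge\max\{m,R_m\}$ such that
$$\|A_m(y)-y\|\le\Gamma_m,\qquad\|A_m(y)+6y\|\le\Gamma_m\|y\|\quad\forall y .$$
Put $r_m:=\Gamma_m^{-3}$. Identify $\ell^2$ with $\mathbb R\oplus\bigoplus_{m\ge100}\mathbb R^{m+2}$, and define
$$A\big(t,(y_m)_m\big):=\big(t,(r_mA_m(y_m/r_m))_m\big).$$
Since $r_m\Gamma_m\le m^{-2}$, the map $A-I$ is a uniformly convergent sum of continuous maps. So $A$ is well defined, continuous and monotone. Each block satisfies (5.4), and by the Cauchy–Schwarz inequality so does $A$.

Let $f$ be given by Lemma 5.3, and write $T:=A_f=A+6I$. If $y$ lies in the $m$th block, then $T(t,y)=(7t,T_m(y))$, where
$$T_m(y):=r_mA_m(y/r_m)+6y,\qquad\|T_m(y)\|\le\Gamma_m\|y\|.$$
Suppose that $\tilde f$ has the same solutions as $f$ on all segments and satisfies (1.3). Fix a selection $a$ of $A_{\tilde f}$.

*Step 2: $a$ is a positive multiple of $T$.* If $\langle T(x),v\rangle<0$, then $x\notin Sol([x,x+v],f)$. So $\tilde f(x,\cdot)$ is negative somewhere on that segment, which forces $\langle a(x),v\rangle<0$. Hence $a(x)$ is a positive multiple of $T(x)$ whenever $T(x)\ne0$. For $t>0$ and $y$ in the $m$th block, we can therefore write
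$$a(t,y)=\mu(t,y)\Big(1,\frac{T_m(y)}{7t}\Big),\qquad\mu(t,y)>0 .$$

*Step 3: the multiplier is nearly constant near some point.* Lemma 4.3 gives

$$\langle a(x)-a(x'),x-x'\rangle\ge-L\|x-x'\|^2 . \tag{5.5}$$

Thus $t\mapsto\mu(t,0)+Lt$ is nondecreasing for $t>0$, and so it is differentiable at some $t_0\in(1,2)$.

Let $h=1/\Gamma_m$, and let $y$ lie in the $m$th block with $\|y\|\le h^2$. Then $\langle T_m(y),y\rangle\le h^2$. Applying (5.5) to $x=(t_0,y)$ and $x'=(t_0\pm h,0)$ gives
$$\pm\big(\mu(t_0,y)-\mu(t_0\pm h,0)\big)\le h\big(\mu(t_0,y)+2L\big).$$
For large $m$, the inequality with the upper sign bounds $\mu(t_0,y)$ uniformly. Both inequalities, together with differentiability at $t_0$, then give
$$|\mu(t_0,y)-\mu(t_0,0)|\le C_2h,$$
where $C_2$ does not depend on $m$ or $y$. Put $\lambda:=\mu(t_0,0)/(7t_0)>0$. Since $h\|T_m(y)\|\le\|y\|$, the $m$th block of $a(t_0,y)$ lies within $C_2\|y\|$ of $\lambda T_m(y)$.

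*Step 4: contradiction.* On the $m$th block, consider the convex function
$$g(y):=\lambda^{-1}\tilde f\big((t_0,0),(t_0,y)\big).$$
Where $g$ is differentiable, every element of $\partial_2\tilde f((t_0,0),(t_0,y))$ has $m$th block $\lambda\nabla g(y)$. By (1.3) and Step 3,
$$\|\nabla g(y)-T_m(y)\|\le\lambda^{-1}(L+C_2)\|y\|$$
for almost every $y$ with $\|y\|\le h^2$. Since $r_mR_m\le h^2$, the convex function $\hat g(y):=r_m^{-2}g(r_my)$ satisfies
$$\|\nabla\hat g(y)-A_m(y)\|\le\big(\lambda^{-1}(L+C_2)+6\big)\|y\|$$
almost everywhere on $\|y\|<R_m$. The constant does not depend on $m$. For large $m$ this contradicts Lemma 5.2. □

**Remark 5.6.** (a) The last proof uses (1.3) only at points of the ball of radius $3$ about the origin. It therefore also excludes the condition in the form stated in [23], with that ball as the feasible set.

(b) The method of [23] requires step sizes below $1/L$. For the problems of Theorem 5.4, this bound is $O(n^{-1/2})$ whichever reformulation is used, although the Lipschitz-type constants do not depend on $n$.
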